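# Well-Conditioned DC Decomposition of Piecewise Linear Functions by Localization and Gluing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Griewank and Walther showed that an abs-linear representation of a piecewise linear function $f:\mathbb R^n\to\mathbb R$ yields a convex upper and a concave lower bound whose average is $f$. Their half gap can grow exponentially with the nesting depth. We construct exact decompositions of this kind with a controlled half gap. Let $G$ be a Lipschitz constant of $f$ valid for all offsets of the representation. With $s$ switching variables, the half gap can always be given the Lipschitz constant $(2^s-1)G$, which is optimal in the worst case. If the offsets are random with bounded conditional densities, then on a prescribed ball one achieves, with probability at least $1-p$, the constant
$$O\Big(G\,T\,2^{\,n+\sqrt{2(n-1)\log T+2\log(1/p)}}\Big).$$
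Here $T\ge1$ is an explicit bound on the expected number of kinks along a diameter, and the depth does not enter. For fixed $n\ge2$ and $p$ this is optimal up to a factor $O(\log^4T)$, and the base of $2^n$ cannot be lowered. The two parts can be chosen either polyhedral or free of new kinks. A planar example shows that keeping them affine on the original polyhedra can force exponential growth. A variant with a weaker bound can be evaluated on the ball, together with generalized gradients, in polynomially many operations.

**Keywords:** DC function; abs-linear form; conditioning; smoothed analysis

## 1. Introduction and Notation

Every continuous piecewise linear function $f:\mathbb R^n\to\mathbb R$ is a difference of convex functions. Following Griewank and Walther [1], we write such a decomposition as
$$f=\tfrac12(\check f+\hat f),\qquad \check f=f+\delta \ \text{ convex},\qquad \hat f=f-\delta\ \text{ concave}.$$
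We call $\delta$ a *radius* of $f$ on a convex set if $\delta+f$ and $\delta-f$ are convex there. Any decomposition $f=g-h$ gives the radius $g+h$. A radius is convex, so subtracting a supporting affine function makes it nonnegative. One then has the inclusion
$$\hat f(x)\le f(x)\le\check f(x).\tag{1}$$

Throughout, $f$ is given in abs-linear form
$$z=c+Zx+Mz+L|z|,\qquad f(x)=d+a^\top x+b^\top z+\bar b^\top|z|,\tag{2}$$
with $M,L\in\mathbb R^{s\times s}$ strictly lower triangular. The term $\bar b^\top|z|$ replaces the extra component of $z$ that carries the result in [1], and we regard all $z_i$ as switching variables. The entries of $c$ are the *offsets*. The signature $\operatorname{sgn}z(x)$ partitions $\mathbb R^n$ into polyhedra $\mathcal P_\sigma$. One evaluation costs $O(\omega)$ operations, where $\omega$ is $n+s$ plus the number of nonzeros in $Z,M,L$.

For $\sigma\in\{-1,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$, replacing $|z|$ by $\Sigma z$ in (2) gives affine *pieces* $z_\sigma$ and $f_\sigma$. We fix positive numbers
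$$G\ge\max_\sigma\|\nabla f_\sigma\|,\qquad \Gamma_i\ge\max_\sigma\|\nabla z_{\sigma,i}\|.\tag{3}$$
Every $\sigma$ occurs for some $c$. Hence (3) says precisely that $G$ and $\Gamma_i$ are Lipschitz constants of $f$ and $z_i$ for all offsets. Norms are Euclidean, logarithms are binary, and $B=\{x:\|x\|\le R\}$ is the region of interest.

### The Width of the Inclusion

Theorem 1 of [1] provides a radius $w^\top|z|$ with $w\ge0$. Thus (1) holds, and both bounds are affine on each $\mathcal P_\sigma$. The underlying rule $\delta|u|=|u|+2\delta u$ doubles the radius at every level of nesting. Its authors point out the danger of a blow-up and leave open how a decomposition might be compacted.

We measure a radius by its Lipschitz constant $K=\operatorname{Lip}_B(\delta)$ on $B$. If $\delta(0)=0$, the inclusion has width at most $2K\|x\|$ on $B$, and both bounds have Lipschitz constant at most $K+G$ there.

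The same growth occurs in the layerwise decomposition of ReLU networks [2,3]. Its parts are combinations of the activations, with coefficients formed from the entrywise moduli of the weight matrices [4]. Zimmermann and Loho [5] counter the blow-up by shifting values and modifying gradients, which does not change the Lipschitz constants of the parts. Brandenburg, Grillo and Hertrich [6] study all decompositions that are affine on the cells of a given complex, with the aim of minimizing the number of pieces.

A different, classical construction extends every kink facet to a hyperplane [6,7]. It bounds $K$ by $G$ times the number of these hyperplanes. For random offsets, the region counts of Hanin and Rolnick [8] grow like the $n$-th power of the number of switching variables.

Our main result, Theorem 1, shows that the exponent $s$ can be replaced by the number of switching variables that are close to zero at one and the same point. To quantify this number we use the following model, in the spirit of [8] and of smoothed analysis [9].

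**Random offsets.** All data in (2) except $c$ are arbitrary and fixed. Given $c_1,\dots,c_{i-1}$, the offset $c_i$ has a conditional density bounded by $\varphi_i$. We let $T$ be any number with
$$T\ge\max\Big(1,\;2R\sum_{i=1}^s\varphi_i\Gamma_i\Big).\tag{4}$$

The $i$-th term bounds the expected number of zeros of $z_i$ on a given diameter of $B$. For example, take a ReLU network with $s$ neurons, weight matrices of spectral norm at most one, and independent biases of density at most $\varphi$. Then one may use $G=1$ and $T=\max(1,2Rs\varphi)$, whatever the depth.

In this model we obtain $K\le G\,T^{1+o(1)}$ for fixed dimension and confidence, and we determine the $o(1)$ term to leading order. That locally DC functions are DC is Hartman's theorem [10]; see also [11]. Our contribution is a quantitative passage from local to global for abs-linear forms, with matching lower bounds.

Section 2 constructs radii on small balls, and Section 3 glues them together. Section 4 contains the main theorem. In Section 5 we give a variant that is cheap to evaluate. The examples of Section 6 establish sharpness, and Section 7 summarizes the results and their limitations.

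## 2. Weighting and Localizing the Abs-Linear Form

Consider first a form with $m$ switching variables in which $M$ and $b$ are absent:
$$\zeta=c+Zx+L|\zeta|,\qquad f=d+a^\top x+\beta^\top|\zeta|.\tag{5}$$
For $v\in\mathbb R^m$ and $\sigma\in\{-1,1\}^m$, let $\mu=\mu(v,\sigma)$ solve $\mu=v+L^\top\Sigma\mu$. By triangularity, $\mu_i$ depends only on the $v_j$ with $j\ge i$ and the $\sigma_j$ with $j>i$. Any two vectors with $\zeta=c+Zx+Lt$ satisfy
$$v^\top t=\mu^\top t-\mu^\top\Sigma Lt=\mu^\top(t-\Sigma\zeta)+\mu^\top\Sigma(c+Zx).\tag{6}$$

We call $w\ge0$ *admissible* if $\mu(w\pm\beta,\sigma)\ge0$ for all $\sigma$. Related sign conditions for the convexity of ReLU networks appear in [12]. For admissible $w$, Equation (6) with $t=|\zeta|$ gives
$$(w\pm\beta)^\top|\zeta(x)|=\max_\sigma\ \mu(w\pm\beta,\sigma)^\top\Sigma(c+Zx),\tag{7}$$
and every $\sigma$ with $\Sigma\zeta(x)=|\zeta(x)|$ attains the maximum. Hence $w^\top|\zeta|$ is a radius of $f$. One back substitution for each sign yields subgradients of $w^\top|\zeta|\pm f$.

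**Lemma 1** (Admissible weights). *Let the pieces of $f$ in (5) have gradients of norm at most $G$.*

*(a) There is an admissible $w$ for which $w^\top|\zeta|$ has Lipschitz constant at most $(2^m-1)G$.*

*(b) The vector $w=(I-2|L|^\top)^{-1}|\beta|$, which gives the radius of [1], is admissible. For it, $w^\top|\zeta|$ has Lipschitz constant at most $5^{m/2}G$.*

**Proof.** Put $\gamma_i=\max_\sigma\|\nabla\zeta_{\sigma,i}\|$. In both cases it suffices to bound $\sum_iw_i\gamma_i$.

(a) We define $w_m,\dots,w_1$ in this order. For $e\in\{-1,1\}$ let
$$F^{e,i}=ef+\sum_{j>i}w_j|\zeta_j|,$$
let $v^{e,i}$ be its coefficient vector with respect to $|\zeta|$, and set $w_i=\max_{e,\sigma}|\mu_i(v^{e,i},\sigma)|$. Then
$$\mu_i(w+e\beta,\sigma)=w_i+\mu_i(v^{e,i},\sigma)\ge0,$$
so $w$ is admissible.

Let $G_i$ be the largest gradient norm among the pieces of $F^{1,i}$ and $F^{-1,i}$. Suppose $\sigma'$ differs from $\sigma$ only in position $i$. Applying (6) with $t=\Sigma\zeta_\sigma$ and with $t=\Sigma'\zeta_{\sigma'}$ gives
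$$F^{e,i}_{\sigma'}-F^{e,i}_\sigma=-2\sigma_i\,\mu_i(v^{e,i},\sigma)\,\zeta_{\sigma,i}.$$
Here $\mu_i$ depends only on the signs after position $i$, and $\zeta_{\sigma,i}$ only on those before it. The two factors can therefore be maximized independently, which gives $w_i\gamma_i\le G_i$. Consequently $G_{i-1}\le G_i+w_i\gamma_i\le2G_i$. Since $G_m\le G$, summation proves (a).

(b) We have $w=|\beta|+2|L|^\top w$. Backward induction shows $|\mu_i(w\pm\beta,\sigma)-w_i|\le w_i$, so $w$ is admissible.

For $S=\{i_1<\dots<i_k\}$ put $g_S=\beta_{i_k}L_{i_ki_{k-1}}\cdots L_{i_2i_1}Z_{i_1}^\top$, where $Z_i$ is the $i$-th row of $Z$. The Neumann series gives
$$\nabla f_\sigma=a+\sum_{S\ne\emptyset}g_S\prod_{i\in S}\sigma_i .$$
Averaging the squared norm over $\sigma$ yields $\sum_S\|g_S\|^2\le G^2$. Now expand $w_i$ over the chains starting at $i$, and bound $\gamma_i$ by the sum over the chains ending at $i$. A chain $S$ then receives the total factor $1+2+\dots+2^{|S|-1}$. By the Cauchy–Schwarz inequality,
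$$\sum_iw_i\gamma_i\le\sum_{S\neq\emptyset}2^{|S|}\|g_S\|\le\Big(\sum_S4^{|S|}\Big)^{1/2}G=5^{m/2}G.\qquad\square$$

We return to the general form (2). Near a point $y$, only the switching variables that are almost zero can change sign. For $0<r\le\infty$ let
$$\alpha(y,r)=\{i:|z_i(y)|\le r\Gamma_i\},\qquad m(y,r)=|\alpha(y,r)|.$$

**Lemma 2** (Local radius). *Let $m=m(y,r)$. On the ball $\|x-y\|\le r$, the function $f$ has a radius*
$$\rho_y(x)=w^\top\big(|z(x)|-|z(y)|\big),\qquad w\ge0,$$
*with Lipschitz constant at most $(2^m-1)G$. There is also one with constant at most $5^{m/2}G$ for which $\rho_y(x)$ and subgradients of $\rho_y\pm f$ at $x$ can be computed in $O((m+1)\omega)$ operations.*

**Proof.** For $i\notin\alpha=\alpha(y,r)$, the sign of $z_i$ is constant on the ball. Let $\Sigma^\circ$ be the diagonal matrix of these signs, with zeros in the positions $\alpha$. Let $P$ select the components in $\alpha$, and put $\zeta=Pz$. On the ball we have $|z|=\Sigma^\circ z+P^\top|\zeta|$, and hence
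$$z=N\big(c+Zx+LP^\top|\zeta|\big),\qquad N=(I-M-L\Sigma^\circ)^{-1}.$$
The matrix $PNLP^\top$ is strictly lower triangular. Substitution therefore gives a form (5) that agrees with $f$ on the ball. Its pieces are those $f_\sigma$ for which $\sigma$ agrees with $\Sigma^\circ$ outside $\alpha$. Thus Lemma 1 applies with the same $G$.

Setting up this form takes one evaluation of $z(y)$ and $m+1$ back substitutions with $I-M-L\Sigma^\circ$, each followed by products with $Z$ and $L$. The weights of Lemma 1(b) and the subgradients from (7) take $O(m^2+mn+n)$ further operations. $\square$

## 3. Gluing Local Radii

A maximum of radii is a radius, because adding $\pm f$ commutes with taking the maximum. To avoid creating kinks we also use the quadratic smoothing of the maximum [13]. For $\eta\ge0$ let
$$\operatorname{max}_\eta(t)=\max\Big\{\lambda^\top t+\tfrac\eta2\big(1-\|\lambda\|^2\big):\ \lambda\ge0,\ \textstyle\sum_k\lambda_k=1\Big\}.\tag{8}$$
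This function is convex, nondecreasing and at least $\max_kt_k$. Adding a number to all arguments adds that number to its value, so it is 1-Lipschitz in the maximum norm. For $\eta>0$ the maximizer $\lambda$ is unique and $\operatorname{max}_\eta$ is $C^1$.

If $t_l>t_k+\eta$, moving weight from $k$ to $l$ increases the expression in (8) at the rate $t_l-t_k+\eta(\lambda_k-\lambda_l)>0$. Hence $\lambda_k=0$ for every maximizer, and the argument $t_k$ may be deleted.

The next lemma is the convex analogue of Richberg's gluing of plurisubharmonic functions [14]; see also [15] (Chapter I, Section 5.E).

**Lemma 3** (Gluing). *Let $\Omega$ be open and convex, and covered by finitely many open convex sets $U_k$. Let each $t_k$ be continuous on $\Omega$ and a radius of $f$ on $U_k\cap\Omega$. Suppose that for every $k$ and every $x\in\Omega\cap\partial U_k$ there is an $l$ with $x\in U_l$ and $t_l(x)>t_k(x)+\eta$. Put $I(x)=\{k:x\in U_k\}$. Then*
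$$\delta(x)=\operatorname{max}_\eta\big((t_k(x))_{k\in I(x)}\big)$$
*is a radius of $f$ on $\Omega$. Near each point $x$, this formula holds with the fixed index set $I(x)$.*

**Proof.** For $x'$ near $x$, the set $I(x')$ contains $I(x)$. Any additional index $k$ has $x\in\partial U_k$, and by continuity the argument $t_k(x')$ may be deleted. Near $x$ we thus have $\delta\pm f=\operatorname{max}_\eta((t_k\pm f)_{k\in I(x)})$, which is convex. A locally convex function on $\Omega$ is convex. $\square$

We call a radius *kink preserving* if it is locally a $C^1$ function of $x$ and $|z(x)|$. The bounds $\check f,\hat f$ are then continuously differentiable wherever no switching variable vanishes.

There are two ways to make a local radius lose near the boundary of its ball. One quadratic term can serve all balls at once, whereas a cone has to be paid for separately for each ball. The sharp estimate needs both.

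**Proposition 1** (Cost of gluing). *Let $Y\subset B$ be finite and $0<r_y\le R$ for $y\in Y$. Suppose the open balls $\|x-y\|<r_y/2$ cover $B$. Put $A_y=2^{m(y,r_y)}G$, and let $E\subset Y$ be arbitrary. Then $f$ has a radius $\delta\ge0$ on $\mathbb R^n$ with $\delta(0)=0$ and*
$$\operatorname{Lip}_B(\delta)\le40\Big(\max_{y\in Y\setminus E}\frac{A_yR}{r_y}+\sum_{y\in E}A_y\Big),$$
*where an empty maximum is zero. It can be chosen polyhedral, and it can be chosen kink preserving.*

**Proof.** Let $U_y$ be the open ball $\|x-y\|<r_y$, and let $\rho_y$ be the first radius of Lemma 2. Put $\gamma=4\max_{y\notin E}A_y/r_y$ and $S=\sum_{y\in E}A_y$. Define
$$b_y(x)=\begin{cases}\gamma\big(\|x-y\|^2-r_y^2/2\big),&y\notin E,\\ A_y\big(6\|x-y\|-4r_y\big),&y\in E,\end{cases}\qquad q(x)=\gamma\|x\|^2+\sum_{y\in E}b_y(x).$$
Each $v_y=q-b_y$ is convex, with Lipschitz constant at most $4\gamma R+6S$ on $2B$. So $t_y=\rho_y+v_y$ is a radius on $U_y$.

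In both cases, $b_y\le-A_yr_y$ for $\|x-y\|\le r_y/2$, and $b_y\ge2A_yr_y$ on $\partial U_y$. Moreover $|\rho_y(x)|\le A_y\|x-y\|$ on the closure of $U_y$. With $\kappa=\min_yA_yr_y$ we obtain
$$t_y\ge q\ \text{ for }\|x-y\|\le r_y/2,\qquad t_y\le q-\kappa\ \text{ on }\partial U_y.\tag{9}$$

To cover the rest of space, let $U_*=\mathbb R^n$, and let $\rho_*$ be the global radius of Lemma 2 with $r=\infty$. The union $V$ of the open balls $\|x-y\|<r_y/2$ contains a closed ball $\|x\|\le R'$ with $R'>R$. Put
$$v_*=\tau\big(\|x\|^2-R'^2\big),\qquad t_*=\rho_*+v_* .$$
For large $\tau>0$ we have $t_*\le q-\kappa$ on $B$, and $t_*\ge q$ on the compact set $\bigcup_y\partial U_y\setminus V$. Together with (9), this gives two facts:

- At every $x\in\partial U_y$, some $t_l$ with $x\in U_l$ exceeds $t_y$ by at least $\kappa$.
- At every $x\in B$, some $t_y$ with $x\in U_y$ exceeds $t_*$ by at least $\kappa$.

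Now replace each $v_y$, and also $v_*$, by a convex function that differs from it by at most $\kappa/4$ on $2B$. For the polyhedral version, take maxima of finitely many supporting affine functions and $\eta=0$. For the kink preserving version, take mollifications and $\eta=\kappa/4$. Both margins remain at least $\kappa/2>\eta$. Lemma 3 therefore gives a radius on $\mathbb R^n$ of the required type, and $t_*$ may be deleted near every point of $B$.

It remains to bound the Lipschitz constant. Test a subgradient of the new $v_y$ at a point of $B$ with a step of length $R$. Its norm is then at most
$$4\gamma R+6S+\frac{\kappa}{2R}\le4\gamma R+6S+A_y .$$
Since $A_y\le\max(\gamma R/4,S)$, each $t_y$ has Lipschitz constant at most $5\gamma R+8S$ on $U_y\cap B$. The glued function has the same constant on $B$. Subtracting a supporting affine function at the origin at most doubles it. $\square$

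## 4. Bounding the Radius for Fixed and Random Offsets

Randomness enters only through the following elementary estimate.

**Lemma 4** (Simultaneously small switching variables). *Let the offsets be random, and fix $x$ and $\varepsilon_1,\dots,\varepsilon_N>0$. Consider the ordered tuples $(i_1,\dots,i_N)$ of distinct indices with $|z_{i_a}(x)|\le\varepsilon_a\Gamma_{i_a}$ for all $a$. Their expected number is at most $\prod_a(\varepsilon_aT/R)$.*

**Proof.** The difference $z_i(x)-c_i$ is determined by $c_1,\dots,c_{i-1}$. Conditioning successively, from the largest index downwards, bounds the probability for one tuple by $\prod_a2\varepsilon_a\varphi_{i_a}\Gamma_{i_a}$. Sum over all tuples and use (4). $\square$

**Theorem 1** (Well-conditioned convex/concave inclusion). *Let $f$ be given by (2), with $G$ and $\Gamma_i$ as in (3). In each of the following cases, $f$ has a nonnegative radius $\delta$ on $\mathbb R^n$ with the stated bound, so that the inclusion (1) holds everywhere.*

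*(i) For arbitrary offsets, $\delta=w^\top|z|$ has Lipschitz constant at most $(2^s-1)G$ on $\mathbb R^n$. The bounds $\check f,\hat f$ are affine on each $\mathcal P_\sigma$.*

*(ii) For arbitrary offsets, $0<r\le R$ and $m=\max_{y\in B}m(y,r)$,*
$$\operatorname{Lip}_B(\delta)\le40\cdot2^{m}\,G\,R/r.$$

*(iii) For random offsets and $0<p<1$, with probability at least $1-p$,*
$$\operatorname{Lip}_B(\delta)\le2^{19}\,G\,T\;2^{\,n+\sqrt{2(n-1)\log T+2\log(1/p)}}.\tag{10}$$

*In (ii) and (iii) we have $\delta(0)=0$, and $\delta$ can be chosen either polyhedral or kink preserving.*

**Proof.** Part (i) is Lemma 2 with $r=\infty$, after dropping the constant term. Part (ii) is Proposition 1 with all $r_y=r$ and $E=\emptyset$.

For (iii) we adapt the size of the balls to the point. For integers $l\ge0$ let $r_l=2^{-l}R/T$, and define
$$k(x)=\min_{l\ge0}\Big(l+\max\big(m(x,r_l)-n,\,0\big)\Big)\in\{0,\dots,s\}.$$
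Let $l(x)$ attain this minimum. Then $l(x)\le k(x)$ and $m(x,r_{l(x)})\le n+k(x)-l(x)$.

For each $k$, choose a maximal subset $Y_k$ of $\{x\in B:k(x)=k\}$ whose points have mutual distances at least $r_k/2$. To $y\in Y_k$ assign $r_y=r_{l(y)}\ge r_k$. By maximality, $Y=\bigcup_kY_k$ satisfies the covering hypothesis of Proposition 1. Moreover,
$$A_y\le2^{n+k}G,\qquad A_yR/r_y\le2^{n+k}GT\qquad\text{for }y\in Y_k.\tag{11}$$

We now show that $Y_k$ is small for large $k$. Let $k\ge1$ and $y\in Y_k$. The definition of $k(y)$ gives
$$m(y,r_l)\ge n+k-l\qquad\text{for }l=0,\dots,k-1.$$
Hence the $n+k$ smallest ratios $|z_i(y)|/\Gamma_i$, in increasing order, are bounded by
$$\underbrace{r_{k-1},\dots,r_{k-1}}_{n\text{ times}},\ r_{k-1},\ r_{k-2},\ \dots,\ r_0 .$$
At every $x$ within distance $r_k/4$ of $y$, the same indices satisfy these bounds doubled.

Let $W_k$ be the set of $x\in2B$ at which some tuple of distinct indices satisfies the doubled bounds. Permuting its first $n$ entries produces $n!$ such tuples. By Lemma 4, for each fixed $x$,
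$$\mathbb P(x\in W_k)\le\frac{2^{(2-k)n}}{n!}\prod_{l=0}^{k-1}2^{1-l}=\frac{2^{(2-k)n}}{n!}\,2^{-k(k-3)/2}.$$
The open balls $\|x-y\|<r_k/4$, $y\in Y_k$, are disjoint and lie in $W_k$. So $|Y_k|\le N_k$, where $N_k$ is the volume of $W_k$ divided by the volume of one such ball. Fubini's theorem and $32^n/n!\le\exp(32)<2^{47}$ give
$$\mathbb E\,N_k\le\big(8T2^k\big)^n\,\frac{2^{(2-k)n}}{n!}\,2^{-k(k-3)/2}\le2^{47}\,T^n\,2^{-k(k-3)/2}.$$

Put $\Lambda=(n-1)\log T+\log(1/p)$ and $j=\lceil\sqrt{2\Lambda}\,\rceil+12$. For $k=j+1+i$ with $i\ge0$, we have $k(k-5)/2\ge\Lambda+52+i$. Therefore
$$\mathbb E\sum_{k>j}2^kN_k\le2^{47}\,T^n\,2^{-\Lambda-51}\le pT .$$
By Markov's inequality, $\sum_{k>j}2^k|Y_k|\le T$ with probability at least $1-p$. On this event, apply Proposition 1 with $E=\bigcup_{k>j}Y_k$. By (11),
$$\operatorname{Lip}_B(\delta)\le40\big(2^{n+j}GT+2^nGT\big)\le2^{19}\,G\,T\,2^{\,n+\sqrt{2\Lambda}}.\qquad\square$$

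Part (i) retains all conclusions of Theorem 1 in [1] and adds a bound that is optimal, as we shall see in Section 6.

Part (ii) connects with the Linear Independence Kink Qualification used in [1]. If it holds throughout $B$, at most $n$ switching variables vanish at any point of $B$. By compactness, $m\le n$ for all sufficiently small $r$. The exponent in (ii) is then at most the dimension, and $r$ measures the margin by which this count holds.

## 5. Evaluating the Bounds and Their Generalized Gradients

The radius in (10) is assembled from many balls, and the weights of Lemma 1(a) require a search over signatures. At the price of a larger constant, both searches can be avoided. We place the centers on a lattice for which at most $n+1$ of them matter at any point. This is the permutohedral lattice, which serves the same purpose in high-dimensional interpolation [16]. Operation counts refer to real arithmetic with comparisons and rounding to integers.

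**Theorem 2** (Inclusion with cheap evaluation). *Let $0<r\le R$ and $h=r/\sqrt n$. Suppose $m(y,r)\le m$ for all $y\in h\mathbb Z^n\cap2B$, and put $A=5^{m/2}G$. Then $f$ has a nonnegative radius $\delta$ on the interior of $B$, either polyhedral or kink preserving as desired, with*
$$\delta(0)=Ar,\qquad \operatorname{Lip}(\delta)\le17\,n(n+1)\,A\,R/r.$$
*Given $G$, the $\Gamma_i$, $r$ and $m$, one can compute $\check f(x)$, $\hat f(x)$, a subgradient of $\check f$ and a supergradient of $\hat f$ in $O(n(m+1)\omega)$ operations, without preprocessing.*

*For random offsets and $0<p<1$, put*
$$j=\Big\lceil\sqrt{n\log(11T)+\log(1/p)}\Big\rceil,\qquad r=2^{-j}R/T,\qquad m=n+j.$$
*Then the hypothesis holds with probability at least $1-p$, and the Lipschitz bound is at most $17\,n(n+1)\,G\,T\,5^{\,n/2+j}$.*

**Proof.** For $u\in\mathbb R^n$ set $u_0=0$, and define
$$\operatorname{osc}(u)=\max_{0\le i,k\le n}(u_i-u_k),\qquad Q(u)=\sum_{0\le i<k\le n}(u_i-u_k)^2=u^\top Hu.$$
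The matrix $H=(n+1)I-\mathbf 1\mathbf 1^\top$ is positive definite with $\|H\|\le n+1$. For $y\in h\mathbb Z^n$ let $U_y=\{x:\operatorname{osc}(x-y)<h\}$. This convex set lies in the ball $\|x-y\|<r$. We retain those $y$ for which $U_y$ meets $B$; they all lie in $2B$.

Shifting one of $u_0,\dots,u_n$ by $\pm h$ amounts to a lattice translation of $u$, because $Q$ depends only on differences. Suppose $u_i-u_k\ge h$. Consider lowering $u_i$ by $h$ or, alternatively, raising $u_k$ by $h$. The two resulting changes of $Q$ add up to
$$2nh^2-2h(n+1)(u_i-u_k)\le-2h^2,$$
so one of them is at most $-h^2$. Consequently, if $y^*$ minimizes $Q(x-y)$ over the lattice, then
$$x\in U_{y^*},\qquad Q(x-y)\ge Q(x-y^*)+h^2\quad\text{whenever }x\notin U_y.\tag{12}$$

Let $\rho_y$ be the second radius of Lemma 2, and put
$$t_y(x)=\rho_y(x)+Ar+\gamma\big(Q(x)-Q(x-y)\big),\qquad\gamma=4Ar/h^2=4nA/r.$$
The last term is affine in $x$, with gradient $2\gamma Hy$ of norm at most $16n(n+1)AR/r$. At $x\in\partial U_y$, we get from (12) that $t_{y^*}-t_y\ge-2Ar+4Ar=2Ar$. Lemma 3 thus applies with $\eta=0$ and with $\eta=Ar$, and it gives the two types of radius with the stated Lipschitz constant. Since $Q(x-y^*)\le Q(x)$, we have $\delta\ge t_{y^*}\ge0$. The origin lies only in $U_0$, so $\delta(0)=Ar$.

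To evaluate $\delta$, suppose $x\in U_y$. Put $u=(x-y)/h$ and $\vartheta=\max_{0\le i\le n}u_i\in[0,1)$. All $u_i$ lie in $(\vartheta-1,\vartheta]$. Hence $\vartheta$ is the fractional part of one of the numbers $0,x_1/h,\dots,x_n/h$, and
$$y_i=h\lceil x_i/h-\vartheta\rceil .$$
Conversely, each such $\vartheta$ gives a $y$ with $x\in U_y$. So at most $n+1$ centers are involved, and Lemma 2 handles each in $O((m+1)\omega)$ operations.

The maximizer $\lambda$ in (8) is found by sorting. Near $x$, the function $\delta\pm f$ is bounded below by $\sum_y\lambda_y(t_y\pm f)+\frac\eta2(1-\|\lambda\|^2)$, with equality at $x$. The $\lambda$-average of subgradients of the $t_y\pm f$ is therefore a subgradient of $\delta\pm f$.

Finally, let the offsets be random. The cubes of side $h$ centered at the lattice points of $2B$ lie in $\frac52B$. The unit ball has volume at most $(2\pi\mathrm e/n)^{n/2}$, so there are at most $(11R/r)^n=(11T2^j)^n$ such points. By Lemma 4, each has $m(y,r)\ge n+j$ with probability at most $2^{-j(n+j)}$. The total failure probability is at most $(11T)^n2^{-j^2}\le p$. The last bound follows from $2\sqrt5<5$. $\square$

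## 6. Sawtooth and Staircase Examples

The lower bounds in this section rest on one observation. If the slope of $f$ along a line jumps by $\pm2$, then the slope of any radius increases there by at least $2$. Hence $N$ such kinks inside a segment of $B$ force $\operatorname{Lip}_B(\delta)\ge N$.

Let $\tau(t)=|2t-1|$. Its iterate $\tau^i$ maps every dyadic subinterval of $[0,1]$ of length $2^{-i}$ affinely onto $[0,1]$. The familiar sawtooth [17]
$$u_0=x,\qquad u_i=|u_{i-1}-2^{-i}|$$
satisfies $u_i=2^{-i}\tau^i(x)$ on $[0,1]$. For $f=u_s$ we have $G=1$ and $2^s-1$ kinks. Thus Theorem 1(i) is exact.

### 6.1. Sharpness for Random Offsets

Noise destroys the fine teeth of a sawtooth. We restore them by using the binary digits of the other $n-1$ variables to cancel the noise.

**Proposition 2** (Lower bound for all decompositions). *Let $n\ge2$, $k\ge1$, $R=\sqrt n$, and*
$$J=\Big\lfloor\sqrt{(n-1)^2+2(n-1)k}\Big\rfloor .$$
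*There is an abs-linear form with independent, uniformly distributed offsets for which one may take $G=\Gamma_i=2$ and $T=200(n+k)^42^k$. For every realization of its offsets, every radius on $B$ satisfies $\operatorname{Lip}_B(\delta)\ge2^{k+J-1}$.*

**Proof.** Let $\varepsilon=2^{-k}/(100(n+k))$, and let all variables $\xi$ below be independent and uniform on $[-\varepsilon,\varepsilon]$. For $h=1,\dots,n$ define
$$u_{h,0}=x_h,\qquad u_{h,i}=|u_{h,i-1}-2^{-i}+\xi_{h,i}|,\quad i=1,\dots,k.$$
The errors add up to at most $k\varepsilon$, so for $x_h\in[0,1]$,
$$\big|2^iu_{h,i}-\tau^i(x_h)\big|\le2^{i-k}/4.\tag{13}$$

We first construct $J$ controls $\theta_l$ that depend only on $x_2,\dots,x_n$. Put $J_0=J-(n-1)\ge0$. Distribute the numbers $1,\dots,J_0$ among the coordinates $h=2,\dots,n$ according to their residues modulo $n-1$. Each coordinate receives numbers with sum at most
$$J_0+\frac{J_0^2}{2(n-1)}\le k,$$
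where the inequality follows from the definition of $J$. If coordinate $h$ receives $l_1<l_2<\cdots$, set
$$\theta_{l_a}=2^{i_a}u_{h,i_a}\quad\text{with }i_a=l_1+\dots+l_{a-1},\qquad \theta_{J_0+h-1}=2^ku_{h,k}.$$

We claim that for any targets $t_l\in[\frac14,\frac34]$ there are $x_2,\dots,x_n\in[0,1]$ with
$$|\theta_l-t_l|\le2^{1-l}\qquad\text{for }l=1,\dots,J.\tag{14}$$
Treat each coordinate $h$ separately, starting from $[0,1]$. Given a dyadic interval of length $2^{-i_a}$, choose a dyadic subinterval of length $2^{-i_a-l_a}$ whose image under $\tau^{i_a}$ contains $t_{l_a}$. Since $i_a+l_a\le k$, estimate (13) gives (14) for $l_a$ on this whole subinterval. At the end, choose a dyadic subinterval of length $2^{-k}$. By (13), $2^ku_{h,k}$ takes every value in $[\frac14,\frac34]$ on it, so the last target is met exactly. This proves the claim.

Now define $f=v_J$ by
$$v_0=u_{1,k}-2^{-k-1},\qquad v_l=|v_{l-1}-a_l|,\qquad a_l=16(J+1-l)\,\varepsilon\,2^{-l}+4\varepsilon\big(\theta_l-\tfrac12\big)-\xi_l .$$
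This form has $s=nk+J\le(n+k)^2$ switching variables, since $J\le n+k$. All pieces have gradients of norm at most $1+4\varepsilon2^kJ\le2$. With $\varphi_i=1/(2\varepsilon)$, the sum in (4) is $2Rs/\varepsilon\le200(n+k)^42^k$.

Given the noise, fix $x_2,\dots,x_n$ by (14) with $t_l=\frac12+\xi_l/(4\varepsilon)$. Then
$$\big|2^la_l-16(J+1-l)\varepsilon\big|\le8\varepsilon .$$
So the numbers $2^la_l$ are positive and nonincreasing. It follows that $a_l>a_{l+1}+\dots+a_J$ for all $l$. Also $2a_1\le24J\varepsilon<2^{-k-2}$.

Consequently, $v_J$ vanishes for the $2^{J-1}$ distinct values $v_0=a_1\pm(a_2\pm(\cdots\pm a_J))$, which lie in $(0,2^{-k-2})$. By (13), $v_0$ takes each of these values inside each of the $2^k$ dyadic intervals of length $2^{-k}$ for $x_1$. Thus $f$ has at least $2^{k+J-1}$ zeros on the segment $0<x_1<1$, which lies in $B$. On this segment $f$ is nonnegative with slopes $\pm1$. Each zero is therefore a kink with jump $2$. $\square$

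For fixed $n$ and $k\to\infty$ we have $\log T=k+O(\log k)$. The lower bound is then at least a positive constant times
$$G\,T\,2^{\sqrt{2(n-1)\log T}}\big/\log^4T .$$
For fixed $p$ this matches (10) up to the factor $O(\log^4T)$, including the coefficient under the square root.

For $k=1$ and $n\to\infty$, the number $T$ is polynomial in $n$ and the lower bound is at least $2^{n-1}$. For fixed $p$, the upper bound (10) is $2^{n+o(n)}$. Hence the base of $2^n$ is optimal as well.

### 6.2. Keeping the Original Polyhedra Is Expensive

Theorem 1(iii) offers a polyhedral radius, which may have new kinks, or a kink preserving one, which may be curved. The next example shows that some concession of this kind is unavoidable.

**Proposition 3** (Lower bound on the original polyhedra). *Let $n=2$, $s\ge2$, $R=3s$, and*
$$z_1=c_1+x_1,\qquad z_i=c_i-x_2+|z_{i-1}|\quad(i=2,\dots,s),\qquad f=|z_s|,$$
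*with arbitrary $c_i\in[i-\frac13,i+\frac13]$. Every radius on $B$ that is affine on each $\mathcal P_\sigma\cap B$ satisfies $\operatorname{Lip}_B(\delta)\ge2^{s-1}$.*

**Proof.** Put $c_{s+1}=c_s+1$. For $i=1,\dots,s$, let $E_i$ be the set of points with
$$c_i\le x_2\le c_{i+1},\qquad z_i=0,\qquad z_1,\dots,z_{i-1}\le0 .$$
Solving backwards from $z_i=0$ gives $z_{i-1}=c_i-x_2$ and $z_{j-2}=z_j-(c_j-c_{j-1})$ for $3\le j\le i$. These values do satisfy the sign conditions. Hence $E_i$ is a line segment parametrized by $x_2$. It lies in the interior of $B$, because $|x_1|,|x_2|\le c_{s+1}$ on it.

For $j>i$ we have $z_j\ge c_j-x_2$. So $z_i$ is the only switching variable that vanishes in the relative interior of $E_i$, and $z_{i+1}>0$ there if $i<s$. For $i<s$, the segments $E_i$ and $E_{i+1}$ share an endpoint, at which only $z_i$ and $z_{i+1}$ vanish.

Let $2h_i$ be the jump of $\partial\delta/\partial x_1$ across $E_i$. It is constant along $E_i$, since the two adjacent polyhedra do not change. All pieces of all $z_j$ have $x_1$-derivative $\pm1$. Convexity of $\delta-f$ therefore gives $h_s\ge1$.

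Near the common endpoint of $E_i$ and $E_{i+1}$, the function $z_i$ is affine, and $(z_i,z_{i+1})$ are piecewise linear coordinates. In these coordinates $\delta$ is continuous and affine on each quadrant. It is thus a linear combination of $1$, $z_i$, $z_{i+1}$, $|z_i|$ and $|z_{i+1}|$. Since $z_{i+1}-|z_i|$ is affine, we obtain
$$\delta=\text{affine}+\beta_1|z_i|+\beta_2|z_{i+1}| .$$
Crossing $E_{i+1}$ gives $h_{i+1}=\beta_2$. Crossing $z_i=0$ where $z_{i+1}<0$ gives $\beta_1-\beta_2\ge0$, by convexity of $\delta$. Crossing $E_i$, where $z_{i+1}>0$, gives
$$h_i=\beta_1+\beta_2\ge2h_{i+1}.$$
Hence $\operatorname{Lip}_B(\delta)\ge h_1\ge2^{s-1}$. $\square$

In this example we may take $G=\Gamma_i=s$. For independent uniform offsets we may take $T=9s^3$. For fixed $p$, Theorems 1 and 2 then give radii with Lipschitz constant at most $s^{4+o(1)}$, with probability at least $1-p$. By contrast, the constant is at least $2^{s-1}$ for every decomposition that is affine on the $\mathcal P_\sigma$. This includes those of [1–4] and all decompositions compatible with this complex in the sense of [6].

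## 7. Summary, Conclusions and Outlook

We have strengthened the inclusion theorem of Griewank and Walther in the following ways.

- For every abs-linear form, the radius $w^\top|z|$ can be chosen with Lipschitz constant at most $(2^s-1)G$. This bound is optimal in the worst case.
- On a ball, the exponent $s$ can be replaced by the number of switching variables that are simultaneously almost zero. The price is a factor proportional to the inverse relative margin $R/r$.
- For random offsets, the bound (10) holds with probability at least $1-p$, regardless of the depth. For fixed $n\ge2$ and $p$, it is optimal among all DC decompositions up to a factor $O(\log^4T)$.
- With a weaker depth-independent bound, the two parts and their generalized gradients can be evaluated on the ball in $O(n(m+1)\omega)$ operations, where $m$ is as in Theorem 2.
- No such improvement is possible in general for decompositions that are affine on the original polyhedra, even in the plane.

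The constant $G$ has to be valid for all offsets, and it may exceed the Lipschitz constant of the particular function at hand. The exponential dependence on $n$ is unavoidable for general abs-linear forms. We have not shown that the sharp bound (10) can be attained with polynomial evaluation cost.

Finally, our results concern the decomposition itself. The finite termination argument for the reflection DCA in [1] uses parts that are affine on the $\mathcal P_\sigma$. How the glued decompositions affect the termination and iteration count of that method remains to be studied.
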